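# Optimal Gradient Complexity of Meta Learning via Multilevel Proximal Update

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Meta-MinibatchProx, the method of Zhou, Yuan, Xu, Yan and Feng that learns a prior hypothesis by minimizing an average of task-level proximal problems. For convex losses, their main theorem claims an $\mathcal O(1/S)$ rate after $S$ meta-iterations. It requires a high-precision inner solution for every sampled task and does not count the cost of finding it. We determine the optimal rate when this cost is counted. Suppose that the task losses are convex and $G$-Lipschitz, and let $\kappa\in[1,\infty]$ be the ratio of their smoothness to the regularization constant. For a fixed initial distance and a large task pool, the minimax squared meta-gradient after $N$ evaluations of task-loss gradients is
$$\Theta\Big(\frac{G^2}{N}\log^2\big(2+\min\{\kappa,N\}\big)\Big).$$
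The upper bound comes from an algorithm in which one sequence of stages refines the inner solutions and regularizes the outer problem. The lower bound holds for all randomized first-order methods. Measured in sampled tasks, the same algorithm is optimal with no logarithmic factor, and it needs bounded task dispersion only at the optimum.

## 1 Introduction

Optimization based meta-learning extracts from many tasks a parameter vector from which a new task can be learned with little data [2]. In Meta-MinibatchProx [1], a task $T$ with empirical loss $\mathcal L_T$ adapts the prior $w$ by minimizing $\mathcal L_T(u)+\frac\lambda2\|u-w\|^2$. The meta-objective $F(w)$ is the average of the minimum values. Its gradient is $\lambda$ times the difference between the prior and the average adapted model, so no Hessian is needed.

For convex losses, Theorem 1(1) of [1] claims that SGD makes the squared norm of this difference $\mathcal O(1/S)$ in $S$ iterations. It assumes that adapted models stay within a mean-square distance $\sigma$ of the prior and that each inner problem is solved to tolerance $c/S$. Two issues remain.

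The first is that the claimed bound does not depend on the initial point, which cannot be right. Take a single task with $\mathcal L(w)=\lambda\sigma\sqrt{1+w^2}$ and exact inner solutions. Step $s$ of the prescribed schedule moves by at most $2\sigma/s$. For fixed $S$ and $w^0\to\infty$, the final distance between the prior and the adapted model therefore tends to $\sigma$. The proof in [1] treats the inner objective as jointly strongly convex in $(u,w)$, but the regularizer is constant along $u=w$.

The second issue is cost. Let $\kappa=L/\lambda$ for $L$-smooth losses. Reaching tolerance $c/S$ takes about $\sqrt\kappa\log S$ accelerated gradient steps per task. Without smoothness, or with single-example gradients, comparable accuracy takes about $S$ steps. In terms of the total number $N$ of gradients, even the claimed rate then becomes $N^{-1/2}$.

**Our contributions.** We replace the convex case of the theorem by three results. Here $R$ is the initial distance to a minimizer and $\sigma_*$ is the task dispersion at that minimizer.

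First, we give a multilevel algorithm with $\mathbb E\|\nabla F\|^2=\mathcal O(\lambda^2\sigma_*^2/S+\lambda^2R^2/S^2)$ after $S$ sampled tasks. Most inner problems need only constant accuracy (Theorem 1).

Second, for $G$-Lipschitz losses the algorithm achieves $\mathcal O\big(G^2\log^2(2+\min\{\kappa,N\})/N\big)$ with $N$ gradients in total, whenever $R\le G\sqrt N/\lambda$ (Theorem 2).

Third, both rates are optimal, including the squared logarithm (Theorem 3).

Table 1 compares the gradient complexities. We do not treat the non-convex case of the theorem in [1].

Table 1: Order of $\mathbb E\|\nabla F\|^2/G^2$ after $N$ task-loss gradients, for $R\asymp G/\lambda$ and $2\le\kappa\le N$. The first two rows are our own accounting of the cited guarantees and are not used in the proofs.

| method | smooth losses, exact gradients | no smoothness, or stochastic gradients |
|---|---|---|
| rate claimed in [1], with its inner cost | $\sqrt\kappa\,\log N/N$ | $1/\sqrt N$ |
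| estimator of [13] inside the method of [6] | $\log^5N/N$ | $\log^5N/N$ |
| Theorem 2 (upper bound) | $\log^2\kappa/N$ | $\log^2N/N$ |
| Theorem 3 (lower bound) | $\log^2\kappa/N$ | $\log^2N/N$ |

## 2 Related Work

**Meta-learning with proximal regularization.** The objective of [1] also appears in learning-to-learn with biased regularization [3] and in personalized federated learning [4]. Mishchenko, Hanzely and Richtárik [5] identify the high-precision inner solution as the main limitation of [1]. They allow a fixed number of inner steps for smooth losses with $\lambda$ at least a constant multiple of $L$, and obtain convergence to a neighborhood. Our upper bounds hold for every $\lambda>0$ and have no error floor.

**Small gradients in stochastic convex optimization.** Recursive regularization [6, 7, 8] gives a squared gradient norm of order $\log^3S/S$ from $S$ unbiased gradients. Yoon and Loizou [9] obtain two logarithms when each sampled operator is monotone and Lipschitz. A leading term $1/S$ is attained by ROOT-SGD [10] for strongly convex problems and by Lee and Kim [11] for monotone inclusions. Thus the leading $1/S$ term is already available when exact task meta-gradients are free, although regularizing [10] requires knowledge of $R$ and adds a logarithm to the $R$ term. These faster methods rely on Lipschitz continuity of the sampled gradients, which the output of a short subgradient run need not have.

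**Multilevel estimation.** The closest work on gradient cost is that of Asi, Carmon, Jambulapati, Jin and Sidford [13]. They use multilevel Monte Carlo [12] to estimate the gradient of a Moreau envelope with bias $\delta$, with cost times variance of order $G^2\log^2(G/\delta)$. Hu et al. [14] apply a related estimator to contextual bilevel problems, including meta-learning. When such an estimator is called inside an outer method, the logarithms of the two multiply. Our algorithm visits each accuracy level in a single outer stage and avoids this product.

**Techniques that we borrow.** Doubling the regularization is due to [6]. Control variates and their recursive update come from [15, 16]. Definition 1 is in the spirit of the inexact oracles of [17], and Lemma 1(1) uses the primal-dual view of the subgradient method in [18]. The lower bound uses max-type chains [19], local smoothing [20] and random hiding of coordinates [21]. Lower bounds for multilevel quadrature, in a different cost model, appear in [22].

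## 3 Meta-Learning via Multilevel Proximal Update

We first fix the problem and the cost model. We then present the algorithm with its guarantees, followed by the lower bounds.

### 3.1 Meta-Problem Formulation

Let $\mathcal L_T:\mathbb R^d\to\mathbb R$ be convex and differentiable for each of $n$ tasks. Define
$$\phi_T(w)=\min_u\Big\{\mathcal L_T(u)+\frac\lambda2\|u-w\|^2\Big\},\qquad F(w)=\mathbb E_T\,\phi_T(w),\tag{1}$$
where $T$ is uniform over the tasks. Let $w_T^*(w)$ be the inner minimizer. Then $\nabla F(w)=\lambda(w-\mathbb E_Tw_T^*(w))$, so $\|\nabla F\|^2/\lambda^2$ is the residual studied in [1]. We assume that $F$ has a minimizer $w^*$ and write
$$R=\|w^0-w^*\|,\qquad \sigma_*^2=\mathbb E_T\|w_T^*(w^*)-w^*\|^2 .$$
The upper bounds use only independent task samples. They therefore also hold for any task distribution with $F$ and $\sigma_*$ finite.

A *gradient call* at $(T,u)$ returns a vector $g$ with $\mathbb Eg=\nabla\mathcal L_T(u)$, using fresh randomness. When counting calls, we assume
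$$\mathbb E\|g\|^2\le G^2\quad\text{for all }T\text{ and }u.\tag{2}$$
This covers single-example gradients of a $G$-Lipschitz loss. For exact gradients and $G=\lambda\sigma$, condition (2) is equivalent to $\|w_T^*(w)-w\|\le\sigma$ for all $T$ and $w$, which is the task-wise form of the assumption in [1]. Indeed, $\lambda(w-w_T^*)=\nabla\mathcal L_T(w_T^*)$ and the map $w\mapsto w_T^*(w)$ is onto.

We put $\kappa=L/\lambda$ if the losses are $L$-smooth and the calls are exact, and $\kappa=\infty$ otherwise.

### 3.2 Multilevel Stochastic Meta-Optimization

We measure the accuracy of an inner solver by the affine lower bound that it certifies.

**Definition 1** (Inner solver). *A randomized map $Q$ is an $\epsilon$-solver if, for all $T$, $w$ and $v$, its output $q=Q(T,w)$ satisfies*
$$\mathcal L_T(v)\ge\phi_T(w)+\langle\mathbb Eq,v-w\rangle+\frac{\mathbb E\|q\|^2-\epsilon}{2\lambda}.\tag{3}$$

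The next lemma provides two such solvers. The first is SGD on the inner problem. The second uses the stopping rule of [1].

**Lemma 1.** *(1) Assume (2). Set $q_0=0$. For $t=1,\dots,M$, let $g_t$ be a gradient call at $w-q_{t-1}/\lambda$ and set $q_t=q_{t-1}+\frac2{t+1}(g_t-q_{t-1})$. Returning $q_M$ is a $\frac{16G^2}{M+1}$-solver.*

*(2) Returning $\nabla\mathcal L_T(u)$ at a point $u$ with $\|\nabla\mathcal L_T(u)+\lambda(u-w)\|^2\le\epsilon$ is an $\epsilon$-solver.*

The proof is in Appendix A.2. Algorithm 1 runs $K$ stages. Each stage halves the number of tasks, doubles the outer regularization and switches to the next inner solver. The vector $\mu_k$ carries forward what the earlier and cheaper stages have learned about the meta-gradient.

---

**Algorithm 1** Multilevel Meta-MinibatchProx

**Input:** initial point $w^0$, number of stages $K$, and $\epsilon_k$-solvers $Q_k$ for $1\le k\le K$.

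Set $\eta=1/2000$, $\theta_k=2^{K-k}$, $B_k=\theta_k/\eta^2$, $x_{-1}=x_0=w^0$, $Q_0\equiv0$ and $\mu_0=0$.

**For** $k=1,\dots,K$:

1. Set $w_0=x_{k-1}+\frac12(x_{k-1}-x_{k-2})$.
2. For $t=0,\dots,B_k-1$, sample a task $T$ and compute
$$h_t=Q_k(T,w_t)-Q_{k-1}(T,x_{k-1})+\mu_{k-1}+\frac{\lambda}{\theta_k}(w_t-x_{k-1}),\qquad w_{t+1}=w_t-\frac\eta\lambda h_t .$$
3. Set $x_k=\frac1{B_k}\sum_{t<B_k}w_t$.
4. Sample new tasks $T_1,\dots,T_{B_k}$ and set
$$\mu_k=\mu_{k-1}+\frac1{B_k}\sum_{i=1}^{B_k}\big[Q_k(T_i,x_k)-Q_{k-1}(T_i,x_{k-1})\big].$$

**Output:** the prior hypothesis $x_K$.

---

Tasks are sampled independently with replacement, and every solver run uses fresh randomness. The number of sampled tasks is $S=2\eta^{-2}(2^K-1)=\Theta(2^K)$.

**Theorem 1.** *For convex differentiable losses and any $\lambda>0$, Algorithm 1 satisfies*
$$\mathbb E\|\nabla F(x_K)\|^2\le54\left[\frac{\lambda^2R^2}{4^K}+\frac{\lambda^2\sigma_*^2+9\sum_{k=1}^K2^k\epsilon_k}{2^K}\right].\tag{4}$$
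*In particular, with either $\epsilon_k=c/S$ or $\epsilon_k=c\,3^{-k}$,*
$$\mathbb E\big\|x_K-\mathbb E_Tw_T^*(x_K)\big\|^2=\mathcal O\Big(\frac{\sigma_*^2+c/\lambda^2}{S}+\frac{R^2}{S^2}\Big).$$

The proof is in Appendix A.3. With $\epsilon_k=c/S$, the theorem gives the residual rate claimed in [1] at the same inner tolerance, together with the necessary term in $R$. Dispersion is bounded only at $w^*$, so squared losses are allowed. With $\epsilon_k=c\,3^{-k}$, only an $\mathcal O(2^{-k})$ fraction of the tasks needs tolerance $c\,3^{-k}$ or better. This freedom yields our main complexity bound.

**Theorem 2.** *Assume (2), let $N\ge1$, and put $\ell=\log_2(2+\min\{\kappa,N\})$. One can choose $K\geq0$ and the solvers, using only $N$, $\lambda$ and $\kappa$, so that Algorithm 1 makes at most $N$ gradient calls and*
$$\mathbb E\|\nabla F(x_K)\|^2\le C\,\ell^2\Big(\frac{G^2}{N}+\frac{\lambda^2R^2}{N^2}\Big),$$
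*where $C$ is a universal constant.*

The proof is in Appendix A.4. The first term dominates when $R\le G\sqrt N/\lambda$. Neither $G$ nor $R$ has to be known.

The inner and outer logarithms do not multiply for the following reason. When the prior moves between stages, the control variate becomes less accurate. The added variance is bounded by the curvature of $F$ along the move. The same curvature appears with a favorable sign in the recursion for the squared meta-gradient, and this decrease pays for the added variance.

### 3.3 Optimality: Lower Bounds for All First-Order Methods

We now allow any randomized algorithm started at $w^0=0$. It may choose tasks and query points adaptively, revisit tasks, and return any point $\hat w$. Each call returns the exact value and gradient of the chosen task loss.

**Theorem 3.** *(1) Gradient calls. There is a universal $c_0>0$ with the following property. Let $\lambda,G>0$, $\kappa\in[1,\infty]$, $N\ge1$ and $n\ge2000N$. In a sufficiently large dimension, every algorithm making at most $N$ calls has*
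$$\mathbb E\|\nabla F(\hat w)\|^2\ge c_0\frac{G^2}{N}\log^2\big(2+\min\{\kappa,N\}\big)$$
*on some instance with $R\le G/\lambda$ and $n$ convex, differentiable, $G$-Lipschitz, $\kappa\lambda$-smooth losses.*

*(2) Sampled tasks. Let $\bar R\ge2\bar\sigma/\sqrt S$. Every algorithm that inspects at most $S$ tasks, even if it sees their losses in full, has*
$$\mathbb E\|\nabla F(\hat w)\|^2\ge\lambda^2\max\Big\{\frac{\bar\sigma^2}{4S},\frac{\bar R^2}{32S^2}\Big\}$$
*on some convex instance with $n=2S$, $\sigma_*\le\bar\sigma$ and $R\le\bar R$.*

The proof is in Appendix B. Part (1) matches Theorem 2 for every bound on the initial distance between $G/\lambda$ and $G\sqrt N/\lambda$. Part (2) is an elementary argument showing that both terms in Theorem 1 are needed.

In the instance for part (1), the adapted model of each task contains a sign of size about $1/l$ that stays hidden for the first $l$ calls to that task. If $n_l$ tasks are explored to depth $l$, the squared error is of order $\sum_l1/(l^2n_l)$, while $\sum_ln_l\le N$. The best allocation leaves an error of order $(\sum_l1/l)^2/N$.

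## 4 Conclusion

We have determined the gradient complexity and the task complexity of convex Meta-MinibatchProx up to universal constants, in the regimes stated in Sec. 3.3. Solving the inner problems costs a factor $\log^2(2+\min\{\kappa,N\})$ over the statistical rate, and no first-order method can avoid it. We did not optimize the constants. Our gradient lower bound does not settle small task pools, fixed dimension, or initial distances beyond $G\sqrt N/\lambda$.

# Appendix

## A Proofs of the Results in Sec. 3.2

### A.1 Auxiliary Lemmas

We use the following standard facts [23]. For a convex $f:\mathbb R^d\to\mathbb R$, write $M_\beta f(w)=\min_u\{f(u)+\frac\beta2\|u-w\|^2\}$.

- The function $M_\beta f$ is convex and $\beta$-smooth. The minimizer $u(w)$ is $1$-Lipschitz in $w$, and $\nabla M_\beta f(w)=\beta(w-u(w))\in\partial f(u(w))$.
- If $1/\beta=1/\lambda+1/L$, then $M_\lambda M_Lf=M_\beta f$.
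- If $\phi$ is convex and $1$-smooth, then $\|\nabla\phi(w)-\nabla\phi(p)\|^2$ is at most both $2[\phi(w)-\phi(p)-\langle\nabla\phi(p),w-p\rangle]$ and $\langle\nabla\phi(w)-\nabla\phi(p),w-p\rangle$.

Put $D(w,p)=F(w)-F(p)-\langle\nabla F(p),w-p\rangle$. For $\lambda=1$, averaging the last fact over tasks gives
$$\mathbb E_T\|\nabla\phi_T(w)-\nabla\phi_T(p)\|^2\le\min\big\{2D(w,p),\ \langle\nabla F(w)-\nabla F(p),w-p\rangle\big\}.\tag{5}$$

**Lemma 2.** *The output $q=Q(T,w)$ of an $\epsilon$-solver satisfies, for every $y$,*
$$\mathbb E\|q-\nabla\phi_T(w)\|^2\le\epsilon,\qquad\phi_T(y)\ge\phi_T(w)+\langle\mathbb Eq,y-w\rangle-\frac\epsilon{2\lambda}.$$

*Proof.* Let $g=\nabla\phi_T(w)$ and take $v=w-g/\lambda$ in (3). Since $\mathcal L_T(v)=\phi_T(w)-\|g\|^2/(2\lambda)$, we obtain $\mathbb E\|q\|^2-2\langle\mathbb Eq,g\rangle+\|g\|^2\le\epsilon$. This is the first claim. For the second, add $\frac\lambda2\|v-y\|^2$ to both sides of (3), minimize over $v$, and use $\mathbb E\|q\|^2\ge\|\mathbb Eq\|^2$. $\square$

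### A.2 Proof of Lemma 1

*Proof.* (1) Let $A_t=t(t+1)/2$ and $u_t=w-q_{t-1}/\lambda$. We have $A_tq_t=\sum_{s\le t}sg_s$, so $\mathbb E\|q_t\|^2\le G^2$. Convexity and the bound $\mathcal L_T(u_t)\ge\phi_T(w)-\|q_{t-1}\|^2/(2\lambda)$ give
$$\mathcal L_T(v)\ge\mathbb E\big[\mathcal L_T(u_t)+\langle g_t,v-u_t\rangle\big]\ge\phi_T(w)+\langle\mathbb Eg_t,v-w\rangle+\frac{\mathbb E[2\langle g_t,q_{t-1}\rangle-\|q_{t-1}\|^2]}{2\lambda}.$$
Expanding the update shows that
$$t\big(2\langle g_t,q_{t-1}\rangle-\|q_{t-1}\|^2\big)=A_t\|q_t\|^2-A_{t-1}\|q_{t-1}\|^2-\frac{2t}{t+1}\|g_t-q_{t-1}\|^2 .$$
The last subtracted term has expectation at most $8G^2$. Averaging the first display with weights $t/A_M$ proves (3) with $\epsilon=8MG^2/A_M=16G^2/(M+1)$.

(2) Let $q=\nabla\mathcal L_T(u)$. Convexity and $\mathcal L_T(u)\ge\phi_T(w)-\frac\lambda2\|u-w\|^2$ give
$$\mathcal L_T(v)\ge\phi_T(w)+\langle q,v-w\rangle+\frac{\|q\|^2-\|q+\lambda(u-w)\|^2}{2\lambda}.$$
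This implies (3), after taking expectations if $u$ is random. $\square$

### A.3 Proof of Theorem 1

*Proof.* Dividing the losses and solver outputs by $\lambda$, and the tolerances by $\lambda^2$, leaves the iterates unchanged. We may thus assume $\lambda=1$. By Lemma 2, $\mathbb E\|Q_k(T,w)\|^2$ grows at most quadratically in $w$, so all second moments below are finite.

Let $\bar Q_k(w)$ be the mean of $Q_k(T,w)$ over the task and the solver. Define
$$b_k=\mu_k-\bar Q_k(x_k),\qquad\zeta_k=b_k-b_{k-1},\qquad b_0=\zeta_0=0 .$$
Conditionally on everything before line 4 of stage $k$, the vector $\zeta_k$ is an average of $B_k$ independent centered vectors.

For $k\ge1$, let $p_k$ minimize $F(w)+\langle b_{k-1},w\rangle+\frac1{2\theta_k}\|w-x_{k-1}\|^2$. This point is determined before stage $k$ begins. Its optimality condition is
$$g_k:=\nabla F(p_k)+b_{k-1}=\frac{x_{k-1}-p_k}{\theta_k}.\tag{6}$$
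Set $p_0=w^*$, $g_0=0$ and $\Delta_k=\nabla F(p_k)-\nabla F(p_{k-1})$. Then
$$g_k=g_{k-1}+\zeta_{k-1}+\Delta_k.\tag{7}$$

With $T$ denoting a fresh task, define the nonnegative numbers
$$d_k=\frac{\mathbb E\|x_k-p_k\|^2}{\theta_k^2},\qquad v_k=\frac{\mathbb E\|Q_k(T,x_k)-\nabla\phi_T(p_k)\|^2}{\theta_k},\qquad z_k=\mathbb E\|\zeta_k\|^2,$$
$$r_k=\mathbb E\|\Delta_k\|^2,\qquad s_k=\frac{\mathbb E\langle\Delta_k,p_k-p_{k-1}\rangle}{\theta_k},\qquad\delta_k=\frac{\epsilon_k}{\theta_k}.$$
Put $e_k=d_k+v_k+z_k$ and $a_k=r_k+s_k$. Note that $e_0=R^2/4^K+\sigma_*^2/2^K$.

**Step 1: the meta-gradient recursion.** By (6), $p_k-p_{k-1}=x_{k-1}-p_{k-1}-\theta_kg_k$. By (7),
$$2\langle\Delta_k,g_k\rangle=\|g_k\|^2-\|g_{k-1}+\zeta_{k-1}\|^2+\|\Delta_k\|^2.$$
Combining these and using $\theta_{k-1}=2\theta_k$ gives
$$\begin{aligned}\|g_k\|^2-\|g_{k-1}+\zeta_{k-1}\|^2+\|\Delta_k\|^2+\frac{2\langle\Delta_k,p_k-p_{k-1}\rangle}{\theta_k}&=\frac{2\langle\Delta_k,x_{k-1}-p_{k-1}\rangle}{\theta_k}\\&\le\frac{\|\Delta_k\|^2}2+\frac{8\|x_{k-1}-p_{k-1}\|^2}{\theta_{k-1}^2}.\end{aligned}$$
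Since $\mathbb E\langle g_{k-1},\zeta_{k-1}\rangle=0$, it follows that
$$\mathbb E\|g_k\|^2+\tfrac12a_k\le\mathbb E\|g_{k-1}\|^2+8e_{k-1}.\tag{8}$$

**Step 2: the control variate and the warm start.** Inserting $\nabla\phi_T(p_{k-1})$ and applying (5) gives
$$V_k:=\mathbb E\|\nabla\phi_T(p_k)-Q_{k-1}(T,x_{k-1})\|^2\le\theta_k(2s_k+4v_{k-1}).\tag{9}$$
For $k\ge2$, equation (6) gives $x_{k-1}-x_{k-2}=x_{k-1}-p_{k-1}-\theta_{k-1}g_{k-1}$. The starting point of stage $k$ therefore satisfies
$$\frac{w_0-p_k}{\theta_k}=\Delta_k+\zeta_{k-1}+\frac{x_{k-1}-p_{k-1}}{\theta_{k-1}}.$$
For $k=1$ the left side equals $\Delta_1$. In both cases,
$$\mathbb E\|w_0-p_k\|^2\le3\theta_k^2(r_k+z_{k-1}+d_{k-1}).\tag{10}$$

**Step 3: the error of one stage.** Define the convex function $\Gamma(w)=D(w,p_k)+\|w-p_k\|^2/\theta_k$. By (6) and the definition of $b_{k-1}$,
$$h_t=\big[Q_k(T,w_t)-\nabla\phi_T(p_k)\big]+\xi_t+\frac{w_t-p_k}{\theta_k},$$
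where $\xi_t$ is $\nabla\phi_T(p_k)-Q_{k-1}(T,x_{k-1})$ minus its conditional mean. In particular, $\mathbb E\|\xi_t\|^2\le V_k$.

For fixed $w$ and $p$, Lemma 2 and (5) give
$$\mathbb E\|Q_k(T,w)-\nabla\phi_T(p)\|^2\le2\epsilon_k+4D(w,p),\qquad\langle\bar Q_k(w)-\nabla F(p),w-p\rangle\ge D(w,p)-\frac{\epsilon_k}2.\tag{11}$$
Since $\theta_k\ge1$, we obtain
$$\mathbb E\langle h_t,w_t-p_k\rangle\ge\mathbb E\Gamma(w_t)-\frac{\epsilon_k}2,\qquad\mathbb E\|h_t\|^2\le6\epsilon_k+12\,\mathbb E\Gamma(w_t)+3V_k .$$
As $\eta\le1/12$, these bounds imply
$$\mathbb E\|w_{t+1}-p_k\|^2\le\mathbb E\|w_t-p_k\|^2-\eta\,\mathbb E\Gamma(w_t)+\tfrac32\eta\epsilon_k+3\eta^2V_k .$$
Sum over $t$ and divide by $\eta B_k\theta_k=\theta_k^2/\eta$. Jensen's inequality, (9) and (10) yield
$$\frac{\mathbb E\Gamma(x_k)}{\theta_k}\le\tfrac32\delta_k+3\eta(r_k+z_{k-1}+d_{k-1})+3\eta(2s_k+4v_{k-1})\le\tfrac32\delta_k+12\eta(a_k+e_{k-1}).$$
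The first inequality in (11), applied at $x_k$, now gives
$$d_k+v_k\le2\delta_k+\frac{4\,\mathbb E\Gamma(x_k)}{\theta_k}\le8\delta_k+48\eta(a_k+e_{k-1}).$$
For line 4 of the algorithm, (9) gives
$$z_k\le\frac{\mathbb E\|Q_k(T,x_k)-Q_{k-1}(T,x_{k-1})\|^2}{B_k}\le\frac{2\theta_kv_k+2V_k}{B_k}\le8\eta^2(v_k+a_k+e_{k-1}).$$
Adding the last two bounds, with $\eta=1/2000$, we find
$$e_k\le9\delta_k+50\eta(a_k+e_{k-1})=9\delta_k+\tfrac1{40}(a_k+e_{k-1}).\tag{12}$$

**Step 4: summing the stages.** Let $Y=\sum_{k=0}^Ke_k$ and $A=\sum_{k=1}^Ka_k$. Summing (8) gives $\mathbb E\|g_K\|^2+A/2\le8Y$. Summing (12) then gives $Y\le e_0+9\sum_k\delta_k+\frac{17}{40}Y$. Hence
$$Y\le2\Big(e_0+9\sum_{k=1}^K\delta_k\Big).$$
Finally, write $\nabla F(x_K)=g_K-b_{K-1}+[\nabla F(x_K)-\nabla F(p_K)]$. The increments $\zeta_k$ are orthogonal in $L^2$, the function $F$ is $1$-smooth, and $\theta_K=1$. Therefore
$$\mathbb E\|\nabla F(x_K)\|^2\le3\Big(8Y+\sum_{k<K}z_k+d_K\Big)\le27Y .$$
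This proves (4). Both stated choices of tolerances satisfy $\sum_k2^k\epsilon_k\le2c$, which gives the second claim. $\square$

### A.4 Proof of Theorem 2

*Proof.* Let $J=\lceil\ell\rceil\le2\ell$, and let $K$ be the largest positive integer with $15\eta^{-2}J2^K\le N$. If there is none, take $K=0$. In that case $N=\mathcal O(\ell)$, and the claim follows from $\|\nabla F(w^0)\|\le\lambda R$.

For $k\le J$, use Lemma 1(1) with $M=2^k$, so that $\epsilon_k\le16G^22^{-k}$.

A stage with $k>J$ occurs only if $J<\log_2N$. This forces $\kappa<N$ and $2^J\ge1+\kappa$. In such a stage, run $k2^J$ steps of gradient descent on the inner objective, starting at $w$, with step size $1/(L+\lambda)$. The iteration map is
$$u\mapsto\frac{L}{L+\lambda}\Big(u-\frac{\nabla\mathcal L_T(u)}L\Big)+\frac{\lambda w}{L+\lambda}.$$
It is a contraction with factor $\kappa/(1+\kappa)$. The step lengths, and hence the inner gradient norms, shrink by this factor at each step. The initial inner gradient has norm at most $G$. By Lemma 1(2), we get $\epsilon_k\le G^2e^{-2k}$ with at most $(k+1)2^J$ calls.

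The solver $Q_k$ is run at most $3B_k$ times in stages $k$ and $k+1$. The total number of calls is thus at most
$$3\eta^{-2}2^K\Big(J+\sum_{k>J}(k+1)2^{J-k}\Big)=3\eta^{-2}2^K(2J+3)\le N .$$
We also have $\sum_k2^k\epsilon_k\le17JG^2$, $\lambda\sigma_*\le G$ and $2^K>\eta^2N/(30J)$. Substituting these into (4) proves the theorem. $\square$

## B Proofs of the Results in Sec. 3.3

The notation of this appendix is independent of Appendix A.3. For Theorem 3(1) it suffices to treat $\lambda=1$ and $G=4$. The general case follows by replacing each loss $\mathcal L(x)$ with $\lambda b^2\mathcal L(x/b)$, where $b=G/(4\lambda)$.

### B.1 Auxiliary Lemmas

Assume for now that $\kappa\ge2000$. Let $m$ be the largest integer with $m\le N$ and $2000m^3\le\kappa$. Put
$$L_0=2000m^3,\qquad\tau=\frac4{L_0},\qquad a_l=\frac1{24l}\quad(1\le l\le m).$$
The vector $a=(a_l)$ has $\|a\|\le1/16$.

Draw $\rho_1,\dots,\rho_m$ independently and uniformly from $[0,1]$. Given these, draw independent signs $s_{T,l}$ with $\Pr(s_{T,l}=1)=\rho_l$.

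A point $x$ has $m$ shared coordinates $z_1,\dots,z_m$, and a separate block of $W$ coordinates for each pair $(T,l)$. Independently of everything else, mark one coordinate uniformly at random in each block. For a fixed task $T$, write $y_l$ for the marked coordinate of block $(T,l)$, and define
$$P_i(x)=y_i+\frac1{100i}+\sum_{l<i}a_l(y_l+s_{T,l}z_l)+\sum_{l\ge i}a_l|z_l|\qquad(1\le i\le m),$$
$$P_{m+1}(x)=\sum_{l\le m}a_l(y_l+s_{T,l}z_l)=:\langle c_T,x\rangle .$$
Let $H(x)=\frac12\|x\|^2$ for $\|x\|\le1$, and $H(x)=\|x\|-\frac12$ otherwise. For $1\le i\le m+1$, set
$$f_T^{(i)}(x)=\max\Big\{H(x)+\max_{j\le i}P_j(x),\ 4\|x\|-5\Big\},\qquad f_T=f_T^{(m+1)},\qquad\mathcal L_T=M_{L_0}f_T .$$

Each $P_j$ is convex and $2$-Lipschitz, so each $f_T^{(i)}$ is convex and $4$-Lipschitz. Hence $\mathcal L_T$ is convex, $4$-Lipschitz and $\kappa$-smooth. Moreover, $\phi_T=M_\beta f_T$ with $\beta=L_0/(L_0+1)\in[\frac12,1]$.

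For $\|x\|\ge6$ we have $H+P_j\le3\|x\|+1\le4\|x\|-5$, so all the $f_T^{(i)}$ agree there. For $\|x\|\le1$ we have $P_{m+1}(x)\ge-1\ge4\|x\|-5$, so $f_T=\frac12\|x\|^2+\max_jP_j$ on the unit ball.

Let $z^\circ_l=-\frac{a_l}n\sum_Ts_{T,l}$. Let $w^\circ$ have shared part $z^\circ$ and all other coordinates zero. The first lemma shows that a small meta-gradient locates $w^\circ$.

**Lemma 3.** *For every realization of the instance and every $w$,*
$$\min\{\|w-w^\circ\|,\tfrac12\}\le3\|\nabla F(w)\|+\frac{3\|a\|}{2\sqrt n}.\tag{13}$$
*Moreover, $F$ has a minimizer of norm at most $1$.*

*Proof.* Consider $u_T=(\beta w^\circ-c_T)/(1+\beta)$. Its coordinates satisfy $|z_l|\le a_l$ and $-a_l\le y_l\le-a_l/2$, and $\|u_T\|\le1/8$. For $i\le m$, the bound $\sum_{l\ge i}l^{-2}\le2/i$ gives
$$P_i(u_T)-P_{m+1}(u_T)\le-\frac{a_i}2+\frac1{100i}+3\sum_{l\ge i}a_l^2\le\frac1i\Big(-\frac1{48}+\frac1{100}+\frac1{96}\Big)<0 .$$
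Thus $f_T(x)=\frac12\|x\|^2+\langle c_T,x\rangle$ near $u_T$. Since $u_T+c_T+\beta(u_T-w^\circ)=0$, the point $u_T$ attains the minimum in $M_\beta f_T(w^\circ)$, and
$$\nabla\phi_T(w^\circ)=\frac\beta{1+\beta}(w^\circ+c_T).$$
On averaging over tasks, the shared coordinates cancel and the remaining parts have disjoint supports. Hence $\|\nabla F(w^\circ)\|\le\|a\|/(2\sqrt n)$.

Now let $\|w-w^\circ\|\le\frac12$, and let $u$ attain the minimum in $M_\beta f_T(w)$. Then $\|u\|\le5/8$, so $u$ and $u_T$ lie in the open unit ball, where $f_T$ is $1$-strongly convex. Put $\gamma=\nabla\phi_T(w)-\nabla\phi_T(w^\circ)$, so that $w-w^\circ=u-u_T+\gamma/\beta$. Strong convexity and the Cauchy–Schwarz inequality give
$$\langle\gamma,w-w^\circ\rangle\ge\|u-u_T\|^2+\frac{\|\gamma\|^2}\beta\ge\frac{\|w-w^\circ\|^2}{1+1/\beta}\ge\frac{\|w-w^\circ\|^2}3 .$$
Average over $T$. For more distant $w$, use the monotonicity of $\nabla F$ along the ray from $w^\circ$. In all cases,
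$$\|\nabla F(w)-\nabla F(w^\circ)\|\ge\tfrac13\min\{\|w-w^\circ\|,\tfrac12\},$$
which proves (13).

The function $F$ is coercive, so it has a minimizer $w^*$. By (13), $\|w^*-w^\circ\|\le3/32$. Also $\|w^\circ\|\le1/16$, so $\|w^*\|\le1$. $\square$

Define the *truncated run* of an algorithm by answering its $i$-th call to task $T$ with $M_{L_0}f_T^{(\min\{i,m+1\})}$ in place of $\mathcal L_T$. It uses the same random seed as the true run.

**Lemma 4.** *If $W\ge49n^2m^2/\tau^2$, the true and truncated runs coincide with probability at least $1-1/n$.*

*Proof.* Let $i\le m$, and suppose that $|y_l|\le2\tau$ for all $l\ge i$ at some point. For every $j>i$, the constant term of $P_j$ is smaller than that of $P_i$ by at least $1/(100m^2)$. Since $s_{T,l}z_l\le|z_l|$,
$$P_j-P_i\le4\tau+2\tau\sum_la_l-\frac1{100m^2}\le5m\tau-\frac1{100m^2}=0 .$$
Thus $f_T=f_T^{(i)}$ at that point.

Call the $i$-th query $x$ to task $T$ *good* if $\|x\|\ge7$, or if $|y_l|\le\tau$ for all $l\ge i$. For a good query, $f_T$ and $f_T^{(i)}$ agree on the closed ball of radius $\tau$ about $x$. Both functions are $4$-Lipschitz, so the minimizers defining their envelopes $M_{L_0}$ at $x$ lie in this ball. The true and truncated answers are therefore equal.

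In the truncated run, the $i$-th query to $T$ (taken to be $0$ if it is never made) is independent of the marks in the blocks $(T,l)$ with $l\ge i$. A vector of norm below $7$ has at most $49/\tau^2$ coordinates exceeding $\tau$ in absolute value. A union bound over the at most $nm^2$ triples $(T,i,l)$ shows that all these queries are good with probability at least $1-1/n$. On this event the two runs coincide, by induction on the calls. $\square$

### B.2 Proof of Theorem 3

*Proof of part (1).* Let $\hat z$ be the shared part of the true output, with coordinate $l$ clipped to $[-a_l,a_l]$. Define $\hat z'$ in the same way from the truncated run. Put $z_l^\rho=-a_l(2\rho_l-1)$.

We first bound the error of $\hat z'$ as an estimate of $z^\rho$. Condition on the seed and on all marks. Reveal the sign $s_{T,i}$ at the $i$-th call to task $T$, for $i\le m$. The revealed signs determine the truncated run. Let $n_l$ be the number of revealed signs with second index $l$, and let $k_l$ of them be positive. Then $\sum_ln_l\le N$.

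The choice of the next sign depends only on signs already revealed. The likelihood is therefore $\prod_l\rho_l^{k_l}(1-\rho_l)^{n_l-k_l}$, and the posterior law of $\rho_l$ is $\mathrm{Beta}(1+k_l,1+n_l-k_l)$. If $\hat\rho_l$ is its mean, its variance is $\hat\rho_l(1-\hat\rho_l)/(n_l+3)$. The Cauchy–Schwarz inequality and the concavity of $\sqrt{t(1-t)}$ give
$$\mathbb E\,\frac{\hat\rho_l(1-\hat\rho_l)}{n_l+3}\ge\frac{\big(\mathbb E\sqrt{\hat\rho_l(1-\hat\rho_l)}\big)^2}{\mathbb En_l+3}\ge\frac{\big(\mathbb E\sqrt{\rho_l(1-\rho_l)}\big)^2}{\mathbb En_l+3}=\frac{(\pi/8)^2}{\mathbb En_l+3}.$$
No estimator has conditional mean squared error below the posterior variance. Let $h_m=\sum_{l\le m}1/l$. Using Cauchy–Schwarz again, together with $m\le N$, we obtain
$$\mathbb E\|\hat z'-z^\rho\|^2\ge\frac{\pi^2}{16}\sum_l\frac{a_l^2}{\mathbb En_l+3}\ge\frac{\pi^2}{16}\cdot\frac{(\sum_la_l)^2}{N+3m}\ge\Big(\frac{h_m}{64\sqrt N}\Big)^2.\tag{14}$$

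We next relate this error to the meta-gradient. Lemma 4 and the conditional independence of the signs give
$$\mathbb E\|\hat z'-\hat z\|^2\le\frac{4\|a\|^2}n,\qquad\mathbb E\|z^\circ-z^\rho\|^2\le\frac{\|a\|^2}n .$$
Clipping ensures that $\|\hat z-z^\circ\|\le\min\{\|\hat w-w^\circ\|,\frac12\}$. By (13), (14) and the triangle inequality in $L^2$,
$$\frac{h_m}{64\sqrt N}\le3\big(\mathbb E\|\nabla F(\hat w)\|^2\big)^{1/2}+\frac{9\|a\|}{2\sqrt n}.$$
Since $n\ge2000N$, the last term is at most $1/(128\sqrt N)$. As $h_m\ge1$,
$$\mathbb E\|\nabla F(\hat w)\|^2\ge\frac{h_m^2}{384^2N}.\tag{15}$$
The choice of $m$ ensures that $h_m\ge\ln(m+1)\ge c_1\log(2+\min\{\kappa,N\})$ for a universal $c_1>0$. Inequality (15) holds on average over instances, so it holds for at least one instance.

It remains to treat $1\le\kappa<2000$, where the logarithm is bounded. Take $m=1$, omit the marked blocks, and let $\mathcal L_T(z)=f_T(z)=H(z)+a_1s_{T,1}z$ on $\mathbb R$. These losses are convex, $1$-smooth and $4$-Lipschitz. The proof of Lemma 3 applies with $\beta=1$, since $f_T$ is now quadratic on the whole unit ball. Calls to $T$ depend only on $s_{T,1}$, so no truncation is needed. The argument above, with $\hat z'=\hat z$, gives (15) with $h_1=1$. $\square$

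*Proof of part (2).* Let $n=d=2S$. Let $s_1,\dots,s_n$ be independent uniform signs, and let $\mathbf e_i$ be the coordinate vectors. In both families below, task $i$ depends only on $s_i$. Given what the algorithm has seen, at least $S$ signs remain uniform.

For $\mathcal L_i(w)=\frac\lambda2\|w-2\bar\sigma s_i\mathbf e_i\|^2$, we have $\sigma_*\le\bar\sigma$ and $R=2\bar\sigma/\sqrt n\le\bar R$. Also $\partial_iF(w)=\frac\lambda2(w_i-2\bar\sigma s_i/n)$. Each unseen sign contributes at least $\lambda^2\bar\sigma^2/n^2$ to the conditional expectation of $\|\nabla F(\hat w)\|^2$. The total is at least $\lambda^2\bar\sigma^2/(4S)$.

For $\mathcal L_i(w)=\frac\lambda2(w_i-s_i\bar R/\sqrt n)^2$, we have $\sigma_*=0$ and $R=\bar R$. Also $\partial_iF(w)=\frac\lambda{2n}(w_i-s_i\bar R/\sqrt n)$. Each unseen sign contributes at least $\lambda^2\bar R^2/(4n^3)$. The total is at least $\lambda^2\bar R^2/(32S^2)$.

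Choosing the family with the larger bound completes the proof. $\square$
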